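# Typical Simple Causal Structures Are Layered

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed acyclic graph (dag) is simple if no two nodes are joined by two directed paths. Geiger, Paz and Pearl showed that simple causal schemas can be recovered from two independence tests per pair of variables. This paper asks how much is assumed when a schema is assumed to be simple. For a random dag with $n$ nodes and average degree $c$, we find the asymptotics of the log-probability of simplicity, away from the transition points, and we describe the dags that are simple. Once $c$ outgrows $\ln n$, they separate into layers of equal size with almost no links inside a layer. There are exactly $k$ layers when $n^{1/(2k-1)}\ll c\ll n^{1/(2k-3)}$, and about $\ln n/(2\ln(c/\ln n))$ layers when $c=n^{o(1)}$. We also count the simple dags with a given number of links, and determine how much of a random schema a simple network can retain.

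## 1 Introduction

Efficient methods for learning causal structure often restrict the graphs that Nature may use. Such a restriction is itself a hypothesis about the domain, and it may imply more than its definition suggests. Before adopting one, we should know how many schemas it excludes and what the remaining ones look like.

We study these questions for the restriction introduced by Geiger, Paz and Pearl [6].

**Definition** A dag is *simple* if there is at most one directed path from any node to any other. Equivalently, two parents of a node never have a common ancestor, each node counting as its own ancestor.

Under positivity and no-cancellation assumptions, the algorithm of [6] recovers a simple schema, up to equivalence, from the statements $I(a,\emptyset,b)$ and $I(a,U\setminus\{a,b\},b)$. The examples given there lie at two extremes. Singly-connected dags may be deep but have fewer links than nodes. Networks of diseases and findings may be dense but have only two layers. We ask what lies between.

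Let Nature order $n$ variables and link each pair independently, with average degree $c$, and suppose we are told that the result is simple. We show that the following happens as $c$ grows.

1. For constant $c$, simplicity has a positive limiting probability, which we compute. The formula remains valid on the logarithmic scale until $c$ approaches $\frac12\ln n$.

2. For $c\gg\ln n$, the variables fall into consecutive layers of equal size, and links inside a layer almost disappear. Neither the prior nor the definition of simplicity mentions layers.

3. The number of layers drops by one each time $c$ passes one of $\dots,n^{1/7},n^{1/5},n^{1/3}$.

4. Beyond $n^{1/3}$ two layers remain, so the disease-finding example of [6] becomes the typical case.

To see where the exponents come from, suppose the variables form $k$ equal layers, with links drawn at random between layers. The number of pairs of directed paths with the same two ends is then of order $c^{2k-2}$. Each such pair can be broken by removing one link, and this is cheap as long as $c^{2k-2}\ll nc$. The harder task is to prove that no other way of being simple is more likely. The definition alone cannot give this. A butterfly network of degree $c$ is simple, and it is about twice as deep as the networks we find to be typical.

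Section 2 fixes the model. Section 3 states the results and gives an algorithm that finds the layers. Section 4 draws two consequences, and Section 5 discusses earlier work.

## 2 Random Schemas: Background and Definitions

**Definition** [2] The *random schema* $D$ has node set $U=\{1,\dots,n\}$ and contains each link $u\to v$, $u<v$, independently with probability $p$. We write $c=np$ and $m=n^2p/2$. Asymptotically these are the average degree and the expected number of links.

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. We write $x\ll y$ for $x/y\to0$, and *whp* for "with probability tending to 1". To *cut $U$ into $j$ blocks* is to split it into $j$ consecutive intervals whose sizes differ by at most one. At most $n^2/(2j)$ pairs then lie inside blocks.

**Definition** A *loop* is the union of two distinct directed paths that have the same first node, the same last node, and no other common node.

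A dag is simple if and only if it contains no loop. We use the inequalities of Harris and Janson in the following form.

**Theorem 1** [9, Section 2.2] *Let $\mathcal A$ be a family of nonempty sets of possible links. Put $\mu=\sum_{A\in\mathcal A}p^{|A|}$, and let $\nu$ be the sum of $p^{|A\cup A'|}$ over ordered pairs of distinct intersecting members. The probability that $D$ contains no member of $\mathcal A$ lies between $e^{-\mu/(1-p)}$ and $e^{-\mu+\nu}$.*

We also use Chernoff's bounds [9, Section 2.1]. In particular, a binomial variable $X$ with mean at most $\mu$ satisfies
$$P(X\ge x)\le(e\mu/x)^x. \tag{1}$$

The layered behavior occurs in two ranges of $c$, each with its own integer $k$.

**Range A.** The integer $k\ge2$ is fixed, $n^{1/(2k-1)}\ll c\ll n^{1/(2k-3)}$, and $c\le n^{1-\epsilon_0}$ for some fixed $\epsilon_0>0$. The last condition matters only for $k=2$.

**Range B.** Here $c\gg\ln n$, $c=n^{o(1)}$, and
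$$k=\left\lfloor\frac{\ln n}{2\ln(c/\ln n)}\right\rfloor .$$

In range B, $k\to\infty$. In both ranges $c/k\to\infty$, so $n=o(m/k)$.

**Definition** An *$\ell$-layering* is a map $\phi$ from a set $U'\subseteq U$ to $\{0,\dots,\ell-1\}$. A pair $u<v$ in $U'$ is *ascending*, *flat* or *inverted* according as $\phi(u)$ is less than, equal to, or greater than $\phi(v)$. Let $B(\phi)$ be the number of flat or inverted pairs. The layering *$\eta$-fits* a dag if $|U'|\ge(1-\eta)n$ and at most $\eta m/k$ links are flat or inverted.

Without conditioning, $k$ equal layers would contain about $m/k$ links. Thus a fit with small $\eta$ means that nearly all of these links are missing.

## 3 The Main Result

We begin with sparse schemas, where loops behave as if they were independent. All proofs are in the appendix.

**Theorem 2** *If $\epsilon\le c\le(\frac12-\epsilon)\ln n$ for a fixed $\epsilon>0$, then*
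$$-\ln P(D\text{ is simple})\sim\frac{e^{2c}-1-2c-2c^2}{8}.$$

The limiting probability is about $0.74$ for $c=1$ and $0.0055$ for $c=2$. In contrast, the probability that $D$ is singly-connected tends to zero for every $c\ge1$.

The next two theorems are our main result.

**Theorem 3** *In ranges A and B,* $\;-\ln P(D\text{ is simple})\sim m/k$.

**Theorem 4** *Fix $\epsilon>0$. In ranges A and B, conditionally on $D$ being simple, the following hold whp.*

*(a) Some $\ell$-layering $\epsilon$-fits $D$, where $\ell=k$ in range A and $k\le\ell\le(1+\epsilon)k$ in range B. Its layer sizes satisfy $\sum_i|n_i-n/k|\le\epsilon n$, and it has at most $\epsilon n^2/k$ inverted pairs.*

*(b) For some $\eta=\eta(\epsilon)>0$, no layering with at most $(1-\epsilon)k$ layers $\eta$-fits $D$.*

*(c) In range A, if $U$ is cut into $k$ blocks, then at most $\epsilon m$ links lie inside blocks, and every two blocks are joined by $(1\pm\epsilon)p(n/k)^2$ links.*

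Both theorems rest on an algorithm that extracts the layers. In range A let $\ell=k$. In range B let $\ell=\lceil(1+\zeta)k\rceil$, for any fixed $\zeta\in(0,\frac14]$. Put $h=\ell-1$. There are an integer $K=K(n)$ and a constant $\sigma\in(0,1)$ such that, for every constant $a>0$,
$$K\ll c/k,\qquad p(aK)^{2h}\to\infty,\qquad p(aK)^h\le n^{-\sigma}. \tag{2}$$
They are specified in the appendix. Fix $\eta>0$ with $1/\eta$ an integer, and put $L=K/\eta$ and $t=\lceil6/\sigma\rceil$.

**Definition** A *knot* is a set of exactly $t(|S|+|T|)$ links, all leading from $S$ to $T$ or all leading from $T$ to $S$. Here $S$ and $T$ are nonempty, possibly overlapping, sets of nodes with $|S|\le L^h$.

**The Layering Algorithm**

**Input:** A dag whose links respect the order on $U$.
**Output:** A map $\phi:U\to\{0,\dots,h\}$ and two sets of nodes, $U_0$ and $C$.

1. While the dag contains a knot, delete the links of that knot.

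2. Visit the nodes $v$ in increasing order. Call a node *available* if it has so far been chosen fewer than $L$ times.

   (a) If $v$ has fewer than $K$ available parents, set $f(v)=0$.

   (b) Otherwise $v$ *chooses* $K$ available parents with the largest values of $f$. Set $f(v)$ to one plus the least of these values.

3. Repeat step 2 with fresh counts, in decreasing order, and with children in place of parents. Call the resulting label $g$.

4. Let $U_0$ consist of the nodes chosen $L$ times in step 2 or in step 3.

5. Let $h_1=\lfloor h/2\rfloor$, $h_2=\lceil h/2\rceil$ and $C=\{v: f(v)\ge h_1,\ g(v)\ge h_2\}$. Set
$$\phi(v)=\begin{cases}f(v)&\text{if } f(v)<h_1,\\ h_1&\text{if } v\in C,\\ h-g(v)&\text{otherwise.}\end{cases}$$

The first lemma shows that the algorithm produces a good layering, except possibly in its middle layer $C$.

**Lemma 5** *Step 1 deletes more than $\eta m/k$ links of $D$ with probability at most $2n^{-\sigma\eta m/(2k)}$. For every input, $|U_0|\le2\eta n$. Of the surviving links with no end in $U_0$, all but at most $2Kn$ are ascending or lie inside $C$.*

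Nodes of $C$ have many ancestors and many descendants. The central step is to show that these sets overlap almost as often as random sets would.

**Definition** Pairs $(u,v)$ and $(u',v')$ *clash* in a dag if $u,u'$ have a common ancestor and $v,v'$ have a common descendant. Each node counts as its own ancestor and descendant. Put $\Lambda=(\eta K/4t)^{2h}$. A set $C$ is *crowded* if every nonempty $\Gamma\subseteq C\times C$ has a member that clashes with at least $(|\Gamma|/n^2)^2\Lambda$ members of $\Gamma$.

**Lemma 6** *The set $C$ returned by the algorithm is crowded in the input dag.*

The exponent $2h$ in $\Lambda$ is what separates typical networks from butterflies. So far simplicity has not been used. It enters in the next lemma, because two clashing links across a cut of the order create two paths with the same ends.

**Lemma 7** *For all fixed $\beta,R>0$, the probability that $D$ is simple and has a crowded set spanning at least $\beta m$ links is at most $e^{-Rm}$.*

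Together these lemmas show that simple dags without layers are negligible.

**Theorem 8** *For all fixed $\eta,R>0$, the probability that $D$ is simple and no $\ell$-layering $\eta$-fits $D$ is at most $e^{-Rm/k}$.*

The proofs of Theorems 3 and 4 are completed by computing the cost of having layers.

**Lemma 9** *Fix $0<\eta<\frac12$. For any $b$, the probability that some $\ell$-layering with $B(\phi)\ge b$ $\eta$-fits $D$ is at most*
$$\exp\Big(-(1-2\eta)pb+\big(\eta\ln\tfrac1\eta+o(1)\big)\frac mk\Big).$$

## 4 Counting and Approximation

In range A the results carry over to the uniform distribution on labeled dags. Call a dag *$k$-layered* if its nodes can be split into $k$ layers with every link leading from a lower layer to a higher one.

**Corollary 10** *Let $m$ be an integer such that $c=2m/n$ is in range A. Among the dags with $n$ labeled nodes and $m$ links, the proportion that are simple is*
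$$\left(1-\tfrac1k+o(1)\right)^m .$$
*Almost all of the simple ones can be made $k$-layered by deleting $o(m)$ links.*

We can also say what is lost when Nature's schema is unrestricted but the learner insists on a simple network.

**Corollary 11** *In range A, whp the largest simple subgraph of $D$ has $(1-\frac1k+o(1))m$ links.*

For example, if $c=n^{1/4}$ then $k=3$. A typical simple schema of this density has three layers: causes, intermediate states and findings. Any simple network, however it is learned, omits or reverses at least about one third of the links of a typical unrestricted schema. For $c=n^{1/6}$ there are four layers, and the unavoidable loss is one quarter.

## 5 Summary and Discussion

Simplicity is a mild assumption for very sparse schemas. For denser ones it amounts to assuming that the domain is stratified, with a number of strata fixed by the density. A learner who restricts a homogeneous prior to simple dags has therefore built layers into that prior before seeing any data.

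Earlier work on simple dags concerns their recovery [4,6] and the complexity of orienting a graph so that directed paths are unique [7]. Random dags have been studied for the size of their Markov equivalence classes [8,18] and for membership in another tractable class [14]. We know of no earlier estimate of the probability of simplicity, apart from what follows from simple dags being triangle-free. Łuczak [13] proved that typical triangle-free graphs are nearly bipartite when $c\gg n^{1/2}$. For simple dags we find this already at $n^{1/3}$, with infinitely many transitions below it.

The closest analogues concern partial orders. Prömel, Steger and Taraz [15] found an infinite sequence of transitions as the proportion of comparable pairs varies. The deletion problem of Corollary 11 has been studied for covering graphs by Bollobás, Brightwell and Nešetřil [3] and by Rödl and Thoma [16]. There a loop is forbidden only when one of its two paths is a single link.

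Several of our tools are borrowed. Lemma 7 uses the method of Kleitman and Winston [10], which was applied to even cycles in random graphs in [11]. The bound on disjoint knots follows Erdős and Tetali [5]. Gluing conditionally independent walks is familiar from entropy proofs of homomorphism inequalities [12]. For fixed $k$, we expect that the container theorems [1,17] would give another proof of Theorem 8. In range B, however, the relevant loops have unbounded length, while the degree $c/k$ between neighboring layers may grow arbitrarily slowly. Lemma 6 covers this range because it loses only a constant factor per link.

Some ranges are left open. For $c=\lambda\ln n$ with fixed $\lambda\ge\frac12$, we obtain only $-\ln P(D\text{ is simple})=n^{1+o(1)}$, from Theorem 2, monotonicity, and the probability of the empty dag. Locating the onset of layers in this range would be of particular interest. Nor do we determine the behavior in the windows $c=\Theta(n^{1/(2k-1)})$, or the exact order of the number of links that remain inside layers.

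## Appendix: Proofs

**Proof of Theorem 2:** A loop on a given set of $j\ge3$ nodes has $j$ links. It is specified by dividing the $j-2$ nodes other than the first and last between two unordered sides. The expected number of loops is therefore
$$\mu=\sum_{j\ge3}\binom nj2^{j-3}p^j=\frac{e^{2c}-1-2c-2c^2}{8}+o(1),$$
which is bounded away from zero. Theorem 1 gives $P(D\text{ is simple})\ge e^{-(1+o(1))\mu}$.

For the upper bound, keep only the loops with at most $J=10\ln n$ links. This lowers $\mu$ by at most $\sum_{j>J}(2ec/j)^j=o(1)$.

Fix such a loop $A$, and let $A'\ne A$ share a link with it. Their common nodes and links form $r\ge1$ disjoint undirected paths, some of which may be single nodes. If $A'$ has $i$ nodes outside $A$, it has $i+r$ links outside $A$.

There are at most $J^{2r}$ choices for the common paths and $\binom ni$ for the new nodes. These determine the node set of $A'$, and hence its first and last nodes. Along a common path, the side of $A'$ changes exactly at those two nodes. So there are at most $2^{i+r}$ ways to assign sides, and
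$$\nu\le\mu\sum_{r\ge1}(2J^2p)^r\sum_i\binom ni(2p)^i\le4J^2pe^{2c}\mu=o(\mu).$$
Theorem 1 completes the proof. □

**Choice of $K$ in (2):** In range A, $h=k-1$, and $c^{2k-1}\gg n$ says that $p^{-1/(2h)}\ll c$. Take $K=\lceil\omega p^{-1/(2h)}\rceil$, where $\omega\to\infty$ so slowly that $\omega\le\ln n$ and $K\ll c$. Then $p(aK)^{2h}\ge(a\omega)^{2h}$ and $p(aK)^h=O(\omega^h\sqrt p)$. Thus $\sigma=\epsilon_0/3$ suffices.

In range B take $K=\lceil c/\ln n\rceil$. Then $K\to\infty$ and $c/k\sim2K\ln K$. Also $(aK)^{2h}=n^{1+\zeta+o(1)}$ and $p=n^{-1+o(1)}$. Thus $\sigma=1/3$ suffices.

**Proof of Lemma 5:** Put $s=L^h$, so that $sp\le n^{-\sigma}$ by (2). The number of possible knots with $|S|+|T|=r$ is at most
$$2(2n)^r(es/t)^{tr}\le2(2n)^rs^{tr}.$$
With $\theta=n^{\sigma/2}$, summing over all possible knots $A$ gives
$$\sum_A(\theta p)^{|A|}\le\sum_{r\ge2}2\big(2n^{1-\sigma t/2}\big)^r=o(1).$$

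Suppose step 1 deletes $M$ links. The deleted knots are link-disjoint. Hence $\theta^M$ is at most the sum, over all families of link-disjoint knots in $D$, of $\theta$ raised to the number of links in the family. Taking expectations,
$$E\,\theta^M\le\prod_A\big(1+(\theta p)^{|A|}\big)\le2 .$$
Markov's inequality gives the first claim.

Each of steps 2 and 3 makes at most $Kn$ choices, so $|U_0|\le2Kn/L=2\eta n$.

Nodes outside $U_0$ are always available. Hence each $v$ has fewer than $K$ surviving parents $u\notin U_0$ with $f(u)\ge f(v)$, and symmetrically for $g$. Thus all but at most $2Kn$ of the links in question satisfy $f(u)<f(v)$ and $g(u)>g(v)$. Consider such a link $u\to v$.

- If $f(u)<h_1$, then $\phi(v)\ge\min(f(v),h_1)>\phi(u)$.
- If $u\in C$, then $f(v)\ge h_1$. So either $v\in C$ or $\phi(v)=h-g(v)>h_1$.
- Otherwise $f(v)\ge h_1$ and $g(v)<g(u)<h_2$. So $\phi(v)=h-g(v)>h-g(u)=\phi(u)$. □

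**Proof of Lemma 6:** Let $\Gamma\subseteq C\times C$ be nonempty, and put $\rho=|\Gamma|/n^2$. We define a random walk on pairs of nodes.

Let $W_0$ be uniform on $\Gamma$. In each of the first $h_1$ steps, replace the first coordinate by a uniformly random one of its $K$ chosen parents. This is possible because a node with $f\ge j\ge1$ has $K$ chosen parents, all with $f\ge j-1$. In each of the next $h_2$ steps, replace the second coordinate by a uniformly random one of its $K$ chosen children. This defines $W_0,\dots,W_h$. Given $W_h$, let $(W_{h+1},\dots,W_{2h})$ be a conditionally independent copy of $(W_{h-1},\dots,W_0)$.

The whole sequence is a Markov chain. The pair $W_{2h}$ lies in $\Gamma$ and clashes with $W_0$, since the coordinates of $W_h$ supply the common ancestor and the common descendant. Writing $H$ for entropy in natural units, it therefore suffices to prove
$$H(W_{2h}\mid W_0)\ge\ln(\rho^2\Lambda).$$

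For $0\le i<2h$ put
$$a_i=H(W_{i+1}\mid W_i)=H(W_{i+1}\mid W_i,W_0),\qquad b_i=H(W_i\mid W_{i+1},W_0).$$
Expanding $H(W_i,W_{i+1}\mid W_0)$ in two ways gives $H(W_{i+1}\mid W_0)-H(W_i\mid W_0)=a_i-b_i$. Hence
$$H(W_{2h}\mid W_0)=\sum_i(a_i-b_i). \tag{3}$$

The first $h$ of the $a_i$ equal $\ln K$. The last $h$ sum to
$$H(W_0,\dots,W_{h-1}\mid W_h)=\ln|\Gamma|+h\ln K-H(W_h)\ge h\ln K+\ln\rho .$$
Therefore
$$\sum_ia_i\ge2h\ln K+\ln\rho. \tag{4}$$

We next show that every step satisfies
$$a_i+b_i\le\ln(4tL). \tag{5}$$
The step from $W_i$ to $W_{i+1}$ moves one coordinate from a node $x$ to a node $y$ along a chosen link. The coordinate and the direction depend only on $i$. Given $x$ there are at most $L$ possibilities for $y$, and given $y$ there are at most $L$ for $x$. This coordinate has moved at most $2h_2-1\le h$ times before. So, given $W_0$, the node $x$ lies in a known set $S$ with $|S|\le L^h$.

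Form the bipartite graph between $S$ and a copy of $U$ whose edges are the surviving links in the direction of this step. No knot survives step 1, so every set of $r$ vertices of this graph spans at most $tr$ edges. By Hall's theorem, each edge can be assigned to one of its ends so that no vertex receives more than $t$ edges. Fix such an assignment for each value of $W_0$.

Let $\xi=1$ if the traversed edge is assigned to $x$, let $\xi=0$ otherwise, and put $q=P(\xi=1)$. Given $W_0$, $W_i$ and $\xi$, the pair $W_{i+1}$ has at most $t$ values if $\xi=1$ and at most $L$ values if $\xi=0$. Given $W_0$, $W_{i+1}$ and $\xi$, the pair $W_i$ has at most $L$ values if $\xi=1$ and at most $t$ values if $\xi=0$. Hence
$$a_i\le\ln2+q\ln t+(1-q)\ln L,\qquad b_i\le\ln2+q\ln L+(1-q)\ln t .$$
Adding these gives (5). Finally, (3), (4) and (5) yield
$$H(W_{2h}\mid W_0)\ge2\sum_ia_i-2h\ln(4tL)\ge2\ln\rho+2h\ln\frac{K^2}{4tL}=\ln(\rho^2\Lambda).\quad\square$$

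**Proof of Lemma 7:** Cut $U$ into $J$ blocks, where $J$ is a large constant. By (1), the probability that at least $\beta m/2$ links lie inside blocks is at most $(2e/\beta J)^{\beta m/2}\le e^{-2Rm}$. Outside this event, a set $C$ spanning $\beta m$ links has at least $\gamma m$ of them crossing some block boundary $x$, where $\gamma=\beta/2J$. There are at most $J2^n=e^{o(m)}$ choices of $C$ and $x$. Fix one.

Condition on the links inside $[1,x]$ and inside $(x,n]$. Put
$$\Gamma_0=(C\cap[1,x])\times(C\cap(x,n]).$$
The conditioning determines which members of $\Gamma_0$ clash. We may assume that the inequality defining crowdedness holds for all nonempty $\Gamma\subseteq\Gamma_0$, since otherwise $C$ is not crowded.

The links of $D$ in $\Gamma_0$ form a set $I$ that still contains each pair independently with probability $p$. Two distinct clashing members of $I$ would give two directed paths with the same ends, crossing $x$ by different links. So if $D$ is simple, no two distinct members of $I$ clash.

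For such an $I$, fix a small $\delta>0$ and run the following procedure, starting from $\Gamma=\Gamma_0$ and $T=\emptyset$. While $|\Gamma|>\delta n^2$, take the $w\in\Gamma$ that clashes with the most members of $\Gamma$, breaking ties by a fixed rule.

- If $w\notin I$, delete $w$ from $\Gamma$.
- If $w\in I$, add $w$ to $T$ and delete from $\Gamma$ everything that clashes with $w$, including $w$.

Each addition to $T$ deletes at least $\delta^2\Lambda$ pairs. So $|T|\le\tau:=n^2/(\delta^2\Lambda)$, and $\tau=o(m)$ because $p\Lambda\to\infty$ by (2). The run can be reconstructed from $T$, so the final set is a function $\Gamma(T)$ of $T$. It is disjoint from $T$, it has at most $\delta n^2$ members, and $T\subseteq I\subseteq T\cup\Gamma(T)$.

If $|I|\ge\gamma m$, then $|I\cap\Gamma(T)|\ge\gamma m/2$. By (1), the probability that $I$ is this large and has no two distinct clashing members is at most
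$$\sum_{|T|\le\tau}p^{|T|}\Big(\frac{4e\delta}{\gamma}\Big)^{\gamma m/2}\le\Big(\frac{2em}{\tau}\Big)^{\tau}\Big(\frac{4e\delta}{\gamma}\Big)^{\gamma m/2}.$$
The first factor is $e^{o(m)}$. The second is at most $e^{-2Rm}$ if $\delta$ is small enough. Summing over $C$ and $x$ proves the lemma. □

**Proof of Theorem 8:** Since $\eta$ is arbitrary, it suffices to produce a layering that $3\eta$-fits. Run the algorithm on $D$. By Lemma 5 we may assume that step 1 deletes at most $\eta m/k$ links. By (2), $2Kn\le\eta m/k$. By Lemma 6, $C$ is crowded.

In range A, Lemma 7 with $\beta=\eta/k$ lets us assume that $C$ spans at most $\eta m/k$ links. By Lemma 5, the restriction of $\phi$ to $U\setminus U_0$ then $3\eta$-fits $D$.

In range B, Lemma 7 lets us assume that $C$ spans at most $\eta^2m/4$ links. A fixed set of at least $\eta n$ nodes spans at least $(1-o(1))\eta^2m$ links in expectation. By Chernoff's bound, the probability that some such set spans at most $\eta^2m/4$ links is at most $2^ne^{-\eta^2m/8}$. This is $o(e^{-Rm/k})$ because $k\to\infty$. So we may assume $|C|<\eta n$. The restriction of $\phi$ to $U\setminus(U_0\cup C)$ then $3\eta$-fits $D$. □

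**Proof of Lemma 9:** For a fixed layering, the number $X$ of flat or inverted links is binomial with parameters $B(\phi)$ and $p$. Markov's inequality for $\eta^X$ gives
$$P(X\le\eta m/k)\le\eta^{-\eta m/k}\,e^{-(1-\eta)pB(\phi)} .$$
Put $q=e^{-\eta p}$, and let $\mathrm{inv}(\phi)$ be the number of inverted pairs. If $B(\phi)\ge b$, the last factor is at most $e^{-(1-2\eta)pb}q^{\mathrm{inv}(\phi)}$. It remains to show that $\sum_\phi q^{\mathrm{inv}(\phi)}\le e^{o(m/k)}$.

Fix the domain $U'$ and the layer sizes $n_0,\dots,n_{\ell-1}$. There are at most $2^n(n+1)^\ell$ ways to do so. MacMahon's identity [19, Proposition 1.7.1] states that the sum over layerings with these data is
$$\sum_\phi q^{\mathrm{inv}(\phi)}=\frac{\prod_{i=1}^{|U'|}(1-q^i)}{\prod_j\prod_{i=1}^{n_j}(1-q^i)} .$$
This is at most
$$\prod_{i\ge1}(1-q^i)^{-\ell}\le\exp\Big(\frac{\pi^2\ell}{6\eta p}\Big),$$
by comparison with $\int_0^\infty-\ln(1-e^{-y})\,dy=\pi^2/6$. Now $\ell/p=O(nk/c)=o(n)$ and $\ell=O(\ln n)$. The total is therefore $e^{O(n)}$, and $n=o(m/k)$. □

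**Proof of Theorem 3:** For the lower bound, cut $U$ into $j$ blocks, where $j=k$ in range A and $j=\lfloor(1-\zeta)k\rfloor$ in range B. With probability at least $e^{-(1+o(1))m/j}$, no link lies inside a block.

A directed path made of links between blocks uses at most one node from each intermediate block. The expected number of such paths with two given ends is thus at most $p(2+c/j)^{j-2}$. So the expected number of loops made of links between blocks is at most
$$c^2(2+c/j)^{2j-4}. \tag{6}$$
In range A this is $O(c^{2k-2})=o(m)$. In range B we have $\ln(2+c/j)\sim\ln(c/\ln n)$, so it is $n^{1-\zeta+o(1)}=o(m/k)$. Links between blocks are independent of links inside blocks. Theorem 1 therefore gives
$$P(D\text{ is simple})\ge e^{-(1+o(1))m/j}.$$

For the upper bound, an $\ell$-layering with $n'=|U'|$ and layer sizes $n_i$ satisfies
$$B(\phi)=\frac{n'^2}{2\ell}-\frac{n'}2+\frac12\sum_i\Big(n_i-\frac{n'}\ell\Big)^2+\mathrm{inv}(\phi). \tag{7}$$
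Hence every $\ell$-layering that $\eta$-fits has $pB(\phi)\ge((1-\eta)^2-o(1))m/\ell$. Apply Theorem 8 with $R=2$, and Lemma 9 with this lower bound on $B(\phi)$. Letting $\eta$ and $\zeta$ tend to zero makes the two bounds agree. □

**Proof of Theorem 4:** Choose $\delta$ small in terms of $\epsilon$, and then $\eta$ and $\zeta$ small in terms of $\delta$. Put $b=(1+\delta)n^2/(2k)$. By Theorem 3, the events bounded in Theorem 8 (with $R=2$) and in Lemma 9 have probability $o(P(D\text{ is simple}))$. So, conditionally on simplicity, whp some $\ell$-layering $\phi$ $\eta$-fits $D$, and every such layering has $B(\phi)<b$.

(a) The first two terms of (7) sum to at least $(1-\delta)n^2/(2k)$. The last two therefore sum to at most $\delta n^2/k$. This bounds $\mathrm{inv}(\phi)$. By the Cauchy–Schwarz inequality it also gives $\sum_i|n_i-n'/\ell|\le2\sqrt\delta\,n$. Since $\ell\,|n'/\ell-n/k|\le(\eta+\zeta+o(1))n$, part (a) follows.

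(b) A layering with at most $(1-\epsilon)k$ layers is an $\ell$-layering with some layers empty. If it $\eta$-fits, it has at least
$$\frac{(1-\eta)^2n^2}{2(1-\epsilon)k}-\frac n2\ge b$$
flat pairs. This has been excluded.

(c) By (1), for all $\beta,R>0$ there is a $\gamma>0$ such that
$$P(\text{some set of at most }\gamma n\text{ nodes meets at least }\beta m\text{ links})\le2^n(2e\gamma/\beta)^{\beta m}\le e^{-Rm}. \tag{8}$$

Let $\phi^*$ be the nondecreasing rearrangement of $\phi$ on $U'$. If $\{\phi\le i\}$ and $\{\phi^*\le i\}$ differ in $2x$ nodes, then $\mathrm{inv}(\phi)\ge x^2$. Since $k$ is fixed, part (a) with a small enough tolerance shows that $\phi$ agrees with the partition into blocks outside a set of at most $\gamma n$ nodes. Together with (8), this shows that for every $\beta>0$, conditionally whp, at most $2\beta m$ links lie inside blocks.

Without conditioning, that event has probability at most $e^{-(1-\beta')m/k}$, where $\beta'\to0$ as $\beta\to0$, by the first display in the proof of Lemma 9. It is independent of the event that the number of links between some two blocks lies outside $(1\pm\epsilon)p(n/k)^2$. The latter has probability at most $e^{-am}$ for some $a=a(\epsilon,k)>0$. For small $\beta$ the product is $o(P(D\text{ is simple}))$, which proves (c). □

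For the corollaries, fix $\beta>0$. Call a simple dag *exceptional* if it cannot be made $k$-layered by deleting at most $\beta m$ links. In range A, Theorem 8 and (8) give
$$P(D\text{ is exceptional})\le e^{-2m}. \tag{9}$$
Put $N=\binom n2$.

**Proof of Corollary 10:** Every dag respects at least one of the $n!=e^{o(m)}$ orders of its nodes. It therefore suffices to work with the $\binom Nm$ dags that respect the order on $U$. For $p=2m/n^2$, each of them has probability $e^{-o(m)}/\binom Nm$. By (9), the proportion that are exceptional is at most $e^{-2m+o(m)}$.

Every other simple dag has at least $(1-\beta)m$ links crossing some partition of $U$ into $k$ parts. Such a partition has at most $(1-\frac1k)n^2/2$ crossing pairs. The proportion of these dags is thus at most
$$k^n\binom m{\lfloor\beta m\rfloor}\left(1-\tfrac1k+o(1)\right)^{(1-\beta)m}.$$
Letting $\beta\to0$ gives the upper bound.

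For the lower bound, cut $U$ into $k$ blocks, and let $N_k\sim(1-\frac1k)N$ be the number of pairs between blocks. Keep each such pair as a link with probability $2m/N_k=\Theta(p)$. By (6) and Theorem 1, the result is simple with probability $e^{-o(m)}$. It has fewer than $m$ links with probability $e^{-\Omega(m)}$.

Subgraphs of simple dags are simple, so the proportion of simple dags among the $j$-subsets of these pairs is nonincreasing in $j$. That proportion is therefore $e^{-o(m)}$ for $j=m$. Since $\binom{N_k}m/\binom Nm=(1-\frac1k+o(1))^m$, the lower bound follows.

Finally, $e^{-2}<1-\frac1k$, so for every $\beta$ the exceptional dags are an exponentially small part of the simple ones. □

**Proof of Corollary 11:** Cut $U$ into $k$ blocks. Delete the links inside blocks, and then one link from each remaining loop. By (6) and Markov's inequality, whp this leaves a simple dag with $(1-\frac1k+o(1))m$ links.

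Conversely, a dag $F$ respecting the order is contained in $D$ with probability at most $(1-p)^{-N}P(D=F)$. By (9), the expected number of exceptional subgraphs of $D$ is at most $e^{(1+o(1))m-2m}=o(1)$. So whp every simple subgraph has all but $\beta m$ of its links crossing some partition into $k$ parts. By Chernoff's bound, whp none of the $k^n$ partitions is crossed by more than $(1-\frac1k+\beta)m$ links of $D$. As $\beta$ is arbitrary, the corollary follows. □
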